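\documentclass[sigconf, nonacm]{acmart}
\setcopyright{none}

\usepackage{amsmath, amsthm, mathtools, enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Reg}{Reg}

\title{A Short Proof of the Regret Bound for Hawkes-Driven Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Market making with Hawkes order flow becomes a finite-dimensional control problem once the excitation kernel is replaced by a mixture of exponentials. Acero, Plank and Zhang bounded the regret of this replacement by the square root of a quadrature error. We give a shorter and more elementary proof of their theorem. The true and the approximate order flows are built on one Galton--Watson forest, on which the kernel affects only the delay between a parent and its child. The theorem then follows from a union bound over the edges of the forest, with no comparison of stochastic intensities and no moment estimate that has to be uniform over kernels. Under the same hypotheses, the argument also removes the square root.
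\end{abstract}

\keywords{Market making, Hawkes process, kernel approximation, regret, cluster representation, coupling}

\maketitle

\section{Introduction}
\label{sec:intro}

Market makers supply liquidity by quoting prices on both sides of a market, and must weigh the revenue from each trade against the risk of the position it creates. In the model of Avellaneda and Stoikov \cite{as}, this trade-off is a control problem with Poisson order arrivals. Observed orders arrive in bursts, however, and are better described by Hawkes processes with slowly decaying kernels \cite{hardiman}. The whole history of the order flow is then relevant to the next quote.

A common remedy is to optimize under a mixture of exponentials that approximates the kernel. Acero, Plank and Zhang \cite[Theorem~1]{apz} recently justified this step: the resulting policy loses at most a constant times the square root of the quadrature error when it is run in the true market. Their proof embeds the arrivals and executions of both markets in Poisson random measures and stops them at the first disagreement. It then calls on an estimate for the expected number of mismatched orders, adapted from Martin and Tse \cite{mt}, and on a moment theorem of Leblanc \cite{leblanc}. Both inputs are needed to control self-excitation. One mismatched order triggers further ones, and the law of the number of orders varies with the kernel.

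\paragraph{Our work.}
This paper proves the same theorem by sampling the genealogy of the orders before choosing the kernel. All of the self-excitation is then carried by one random forest, which the two markets share. We make two contributions.
\begin{itemize}[wide]
\item We reduce the regret bound to a union bound over the edges of this forest and a Chernoff bound for its size; see Sections~\ref{sec:forest} and~\ref{sec:proof}. The only property of Hawkes processes that we use is the classical cluster representation \cite{ho}, and no lemma of \cite{apz} is assumed.
\item The same argument shows that the regret is at most linear in the quadrature error; see Theorem~\ref{thm:main}. For a shifted power-law kernel approximated by $p$ exponentials, it gives regret $O(p^{-1}\log p)$.
\end{itemize}

\section{Related Work}

\paragraph{Kernel approximation in Hawkes-driven control}
Quadrature rules for completely monotone kernels are analyzed in \cite{ak}. For controlled Hawkes jump-diffusions, \cite[Theorem~4.1]{kt} proves that optimal values converge under kernel approximation, at a linear rate when the costs are Lipschitz, and \cite{bmy} proves convergence for controlled kernels. These works use Poisson embeddings and controls adapted to the driving noise. The regret studied in \cite{apz} involves a quadratic reward and a measurable feedback rule run in two different markets, so it requires a separate argument.

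We keep the outer steps of \cite{apz}: the quadrature estimate, the use of a coupling together with a pathwise bound on the reward, and the passage from a uniform comparison of objectives to regret. The authors of \cite{apz} credit their comparison argument to \cite{mt}, and our description of \cite{mt} rests on their account. What we replace is the coupling and all the Hawkes estimates that come with it.

\paragraph{Branching methods for Hawkes processes}
The cluster representation is due to Hawkes and Oakes \cite{ho}. Bounding the number of events by a Galton--Watson population is a standard route to moment estimates; see, e.g., \cite[Appendix~C.2]{er} and \cite{leblanc}. Two recent preprints use the branching structure to compare processes. The closer one is \cite[Section~5.3]{cox}, which bounds the relative entropy between stationary Hawkes processes with equal branching ratios by averaging over their common tree law. In \cite[Section~6.4]{dispatch}, offspring are coupled generation by generation for a single kernel and two initial histories.

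Our coupling rests on the same common-tree observation as \cite{cox}. To handle unequal branching ratios, we add children whose delay is infinite. The size of the enlarged forest then controls both the chance of a mismatch and the reward at stake.

\section{Main Theoretical Results}
\label{sec:results}

This section recalls the model of \cite{apz} and states the regret bound. Throughout, $T>0$ is fixed, $\|\cdot\|_r$ is the norm of $L^r([0,T])$, and $c\in\{+,-\}$ denotes a side of the market.

\subsection{Hawkes-driven market-making problems}
\label{sec:model}

The order flow $M=(M^+,M^-)$ is a pair of independent Hawkes processes with intensities
\[
\lambda_t^c=\lambda_0^c(t)+\int_{[0,t)}g^c(t-s)\,dM_s^c .
\]
The baseline $\lambda_0^c$ is measurable with values in $[0,\Lambda_c]$, and the kernel $g^c$ is nonnegative with $\|g^c\|_1<1$. With an independent Brownian motion $W$ and constants $S_0,\sigma,\epsilon^\pm\ge0$, the midprice is
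\[
S_t=S_0+\sigma W_t+\epsilon^+M_t^+-\epsilon^-M_t^- .
\]

Write $\tau_j$ and $c_j$ for the time and side of the $j$th order, and set $\tau_0=0$. A policy $\pi\in\Pi$ chooses the spreads $\delta_t^\pm\in[\underline\delta,\bar\delta]\subset[0,\infty)$ on $(\tau_j,\tau_{j+1}]$ as measurable functions of $(\tau_k,c_k)_{k\le j}$ and of the inventory $Q_{\tau_j}$. An order on side $c$ is filled with probability $p^c(\delta_t^c)$, where $p^c$ is a measurable function with values in $[0,1]$. We realize this rule with independent uniform variables $U=(U_j)_{j\ge1}$ on $(0,1)$, independent of $(M,W)$: order $j$ is filled when $U_j\le p^{c_j}(\delta_{\tau_j}^{c_j})$.

If $N^c$ counts the filled orders on side $c$, then inventory and cash are $Q_t=q_0+N_t^--N_t^+$ and
\[
X_t=x_0+\int_0^t(S_{s-}+\delta_s^+)\,dN_s^+-\int_0^t(S_{s-}-\delta_s^-)\,dN_s^- .
\]
Given $\kappa,\gamma>0$, the objective under the kernels $g=(g^+,g^-)$ is
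\begin{equation}
\label{eq:objective}
\begin{split}
J^g(\pi)&=\E[R_\pi],\\
R_\pi&=X_T+Q_T(S_T-\kappa Q_T)-\gamma\int_0^TQ_t^2\,dt .
\end{split}
\end{equation}
Processing the orders one at a time expresses the reward as a measurable function $R_\pi(M,W,U)$. This function does not involve $g$, which enters \eqref{eq:objective} only through the law of $M$.

\subsection{Regret with approximate kernels}

\subsubsection{Kernel truncation}
As in \cite{apz}, assume that $g^c\in L^2([0,T])$ and that
\[
g^c(t)=\int_{[0,\infty)}e^{-\beta t}\,\vartheta^c(d\beta),\qquad t>0,
\]
for a measure $\vartheta^c$. Given $0\le K_1<K_2<\infty$ and $p\in\mathbb N$, split $[K_1,K_2)$ into half-open intervals $I_1,\dots,I_p$ of equal length, choose $\beta_j^c\in I_j$, and set
\[
\hat g^c(t)=\sum_{j=1}^p\vartheta^c(I_j)\,e^{-\beta_j^ct}.
\]
The discarded parts of the kernel are
\[
g_l^c(t)=\int_{[0,K_1)}\!e^{-\beta t}\,\vartheta^c(d\beta),\quad
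g_u^c(t)=\int_{[K_2,\infty)}\!e^{-\beta t}\,\vartheta^c(d\beta).
\]
With $\varepsilon_l^c(K_1)=\|g_l^c\|_2$ and $\varepsilon_u^c(K_2)=\|g_u^c\|_2$, define the quadrature error
\[
\eta^c=\varepsilon_l^c(K_1)+\varepsilon_u^c(K_2)
+\frac{T^{3/2}(K_2-K_1)\,\vartheta^c([K_1,K_2))}{\sqrt3\,p}.
\]
The next estimate is \cite[Proposition~1]{apz}, which follows \cite{ak}. We include its proof for completeness.

\begin{proposition}
\label{prop:quad}
For each side $c$, $\|g^c-\hat g^c\|_2\le\eta^c$.
\end{proposition}

\begin{proof}
For $\beta\in I_j$ we have $|e^{-\beta t}-e^{-\beta_j^ct}|\le t(K_2-K_1)/p$. Integrating over each $I_j$ and summing gives
\[
|g^c(t)-\hat g^c(t)|\le g_l^c(t)+g_u^c(t)+\frac{t(K_2-K_1)}{p}\,\vartheta^c([K_1,K_2)).
\]
Take $L^2$ norms and use $\int_0^Tt^2\,dt=T^3/3$.
\end{proof}

\subsubsection{Regret of the greedy policy}
Let $\hat\pi$ maximize $J^{\hat g}$ over $\Pi$. Its regret in the true market is
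\[
\Reg(\hat\pi)=\sup_{\pi\in\Pi}J^g(\pi)-J^g(\hat\pi).
\]
We prove the following bound in Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:main}
If $\|\hat g^\pm\|_1\le\rho^*$ for some $\rho^*\in[0,1)$, then
\[
\Reg(\hat\pi)\le C\sum_{c\in\{+,-\}}\min\{1,\eta^c\}\le C\sum_{c\in\{+,-\}}(\eta^c)^{1/2}.
\]
The constant $C$ is determined by the model parameters and $\rho^*$. In particular, it does not depend on $K_1$, $K_2$, $p$ or the nodes $\beta_j^c$.
\end{theorem}

The bound by the last sum is \cite[Theorem~1]{apz}. The bound by the middle sum doubles the order of convergence, as the following example illustrates.

\begin{example}
Let $g^\pm(t)=a(t+t_0)^{-1-\alpha}$ with $a,\alpha,t_0>0$ and $\|g^\pm\|_1<1$. Then $\vartheta^\pm$ is a finite measure with density proportional to $\beta^\alpha e^{-t_0\beta}$. Take $K_1=0$ and $K_2=(2/t_0)\log p$. Since
\[
\varepsilon_u^\pm(K_2)\le\sqrt T\,\vartheta^\pm([K_2,\infty))=O(e^{-t_0K_2/2})=O(1/p),
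\]
we get $\eta^\pm=O(p^{-1}\log p)$. By Proposition~\ref{prop:quad}, one $\rho^*<1$ works for all large $p$. Hence $\Reg(\hat\pi)=O(p^{-1}\log p)$.
\end{example}

\section{Order Flows via a Common Forest}
\label{sec:forest}

This section constructs the order flows of all kernels of mass at most $\rho$ on one forest. We use two classical facts.

\paragraph{Cluster representation}
Let $\mu\ge0$ be bounded and measurable, and let $f\ge0$ satisfy $\|f\|_1<1$. Start from a Poisson process of intensity $\mu$ on $[0,T]$. Let every point $s$, in every generation, independently have children according to a Poisson process of intensity $f(\cdot-s)$ on $(s,T]$. Then all the points together have the law of the Hawkes process on $[0,T]$ with baseline $\mu$ and kernel $f$ \cite{ho}.\footnote{This finite-horizon form can also be checked directly. Put $\lambda(t)=\mu(t)+\sum_{t_j<t}f(t-t_j)$. The density of obtaining exactly the points $t_1<\dots<t_n$, with prescribed parents, is $\exp(-\int_0^T\lambda)\prod_ia_i$. Here $a_i=\mu(t_i)$ if $t_i$ has no parent, and $a_i=f(t_i-t_j)$ if its parent is $t_j$. Summing over the choices of parents gives $\exp(-\int_0^T\lambda)\prod_i\lambda(t_i)$, which is the density of the point process with conditional intensity $\lambda$ \cite[Section~7.2]{dvj}.}

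\paragraph{Maximal coupling}
If two probability laws have densities $u$ and $\hat u$ with respect to a common measure, then there are random variables $D$ and $\hat D$ with these laws such that $\Prob(D\ne\hat D)=\frac12\int|u-\hat u|$ \cite[Section~I.5]{lindvall}.

\subsection{Design of the forest}
\label{sec:design}

Fix $\rho\in(0,1)$. Independently for each side $c$, place roots at the times of a Poisson process of intensity $\lambda_0^c$ on $[0,T]$. Give every vertex an independent $\mathrm{Poisson}(\rho)$ number of children, who inherit its side. Let $\mathcal G$ denote this forest, with its sides and root times, and let $Z$ be its number of vertices. No kernel has been used so far.

Now take any nonnegative kernels $h=(h^+,h^-)$ with $\|h^\pm\|_1\le\rho$. Given $\mathcal G$, assign independent delays to the edges, with the following law on side $c$:
\begin{equation}
\label{eq:delay}
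\text{density }\frac{h^c}{\rho}\text{ on }(0,T],\qquad
\text{mass }1-\frac{\|h^c\|_1}{\rho}\text{ at }\infty .
\end{equation}
The time of a child is the time of its parent plus the delay on the edge between them. The vertices with time at most $T$ are the orders.

A $\mathrm{Poisson}(\rho)$ number of independent samples from \eqref{eq:delay} forms, on $(0,T]$, a Poisson process of intensity $h^c$. Moreover, a vertex with time beyond $T$ has no orders among its descendants. By the cluster representation, \emph{the orders form the order flow of Section~\ref{sec:model} with kernels $h$}. Whatever $h$ is, there are at most $Z$ of them.

The one estimate we need for the forest is the standard Chernoff bound for a subcritical population.

\begin{lemma}
\label{lem:size}
All moments of $Z$ are finite.
\end{lemma}

\begin{proof}
The number $\xi_0$ of roots is Poisson with mean $m=\|\lambda_0^++\lambda_0^-\|_1$. Generate the forest in breadth-first order, giving the $i$th vertex $\xi_i$ children, where $\xi_1,\xi_2,\dots$ are independent $\mathrm{Poisson}(\rho)$ variables. If $Z>n$, each of the first $n+1$ vertices is a root or a child of one of the first $n$, so $V_n=\xi_0+\dots+\xi_n>n$. As $V_n$ is Poisson with mean $m+\rho n$, Markov's inequality gives
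\[
\Prob(Z>n)\le\rho^n\,\E[\rho^{-V_n}]=e^{m(1/\rho-1)}\,(\rho e^{1-\rho})^n .
\]
This decays geometrically because $\rho<e^{\rho-1}$.
\end{proof}

\subsection{Advantages of the common forest}

The construction removes three parts of the argument in \cite{apz}.
\begin{itemize}[wide]
\item \textbf{No propagation of errors.} Given $\mathcal G$, the kernel only sets the laws of at most $Z$ independent variables. A union bound therefore replaces the mismatch processes, the stopping time, the compensator identity and the estimate adapted from \cite{mt}.
\item \textbf{No uniform moment theorem.} The same variable $Z$ bounds the number of orders for every kernel, so uniformity in $K_1$, $K_2$ and $p$ is automatic. The cluster representation is not an added prerequisite, since it already underlies the moment theorem of \cite{leblanc} used in \cite{apz}.
\item \textbf{No loss in the exponent.} Given $\mathcal G$, our bound on the reward is independent of the mismatch event. The two need not be separated by the Cauchy--Schwarz inequality, which is the source of the square root in \cite{apz}.
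\end{itemize}

\section{Proof of the Regret Bound}
\label{sec:proof}

We first show that the objective is Lipschitz in the kernel, uniformly over policies.

\begin{lemma}
\label{lem:lipschitz}
Let $\rho\in(0,1)$, and let $h^\pm,\hat h^\pm$ be nonnegative kernels with $L^1$ norms at most $\rho$. Put $\Delta=\max_c\|h^c-\hat h^c\|_1$. Then
\[
\sup_{\pi\in\Pi}\big|J^h(\pi)-J^{\hat h}(\pi)\big|\le C_\rho\min\{1,\Delta\},
\]
where $C_\rho<\infty$ depends only on $\rho$ and on the model parameters other than the kernels.
\end{lemma}

\begin{proof}
Build the order flows $M$ and $\hat M$ for $h$ and $\hat h$ on the same forest $\mathcal G$, coupling the two delays maximally on each edge and independently across edges. By \eqref{eq:delay}, the delays on an edge of side $c$ differ with probability
\[
\frac{1}{2\rho}\Big(\|h^c-\hat h^c\|_1+\big|\|h^c\|_1-\|\hat h^c\|_1\big|\Big)\le\frac{\Delta}{\rho}.
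\]
There are at most $Z$ edges, and $M=\hat M$ if the delays agree on all of them. Hence
\begin{equation}
\label{eq:union}
\Prob(M\ne\hat M\mid\mathcal G)\le\min\Big\{1,\frac{Z\Delta}{\rho}\Big\}\le\frac{1+Z}{\rho}\min\{1,\Delta\}.
\end{equation}

Run a policy $\pi$ in both markets with the same $(W,U)$, independent of the forest and the delays. The rewards $R=R_\pi(M,W,U)$ and $\hat R=R_\pi(\hat M,W,U)$ are equal when $M=\hat M$. To bound them in general, let
\[
Y=1+|q_0|+S_0+\bar\delta+\epsilon^++\epsilon^-+\sigma\max_{t\le T}|W_t| .
\]
Each market has at most $Z$ orders. So the number of trades, $|Q_t|$ and $|S_t|+\bar\delta$ are each at most $Y(1+Z)$, and \eqref{eq:objective} gives
\begin{equation}
\label{eq:envelope}
|R|,|\hat R|\le B(1+Z)^2,\qquad B=|x_0|+(2+\kappa+\gamma T)Y^2 .
\end{equation}
The variable $B$ is integrable, since the Brownian maximum is square integrable, and it is independent of $(\mathcal G,M,\hat M)$. By \eqref{eq:envelope} and \eqref{eq:union},
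\begin{align*}
\big|J^h(\pi)-J^{\hat h}(\pi)\big|
&\le2\,\E[B]\;\E\big[(1+Z)^2\,\Prob(M\ne\hat M\mid\mathcal G)\big]\\
&\le\frac2\rho\,\E[B]\;\E\big[(1+Z)^3\big]\min\{1,\Delta\}.
\end{align*}
The constant $C_\rho=(2/\rho)\,\E[B]\,\E[(1+Z)^3]$ is finite by Lemma~\ref{lem:size}, and it involves neither the policy nor the kernels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:lipschitz} to $g$ and $\hat g$ with
\[
\rho=\max\{\tfrac12,\rho^*,\|g^+\|_1,\|g^-\|_1\}<1 .
\]
Every $\pi\in\Pi$ satisfies $J^{\hat g}(\pi)\le J^{\hat g}(\hat\pi)$, so
\begin{align*}
J^g(\pi)-J^g(\hat\pi)
&\le\big(J^g(\pi)-J^{\hat g}(\pi)\big)+\big(J^{\hat g}(\hat\pi)-J^g(\hat\pi)\big)\\
&\le2C_\rho\min\{1,\Delta\}.
\end{align*}
Proposition~\ref{prop:quad} and $\|\cdot\|_1\le\sqrt T\,\|\cdot\|_2$ give $\Delta\le\sqrt T\max_c\eta^c$. This proves the first inequality with $C=2(1+\sqrt T)\,C_\rho$. The second holds because $\min\{1,x\}\le\sqrt x$ for $x\ge0$.
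\end{proof}

\section{Conclusion}

We gave a short proof of the regret bound of \cite{apz} by placing the true and the approximate markets on one forest and coupling their delays edge by edge. The proof needs no regularity of the policies or of the fill probabilities beyond measurability, and it improves the dependence on the quadrature error from square-root to linear.

The construction relies on the order flow being a linear Hawkes process that the quotes do not influence. It does not cover inhibition or controlled intensities, for which Poisson embeddings as in \cite{kt,bmy} remain the natural tool. We also leave open whether the regret decays faster than linearly when the fill probabilities are smooth.

\begin{thebibliography}{99}

\bibitem{apz}
F.~Acero, P.~Plank, and Y.~Zhang. 2026.
Reinforcement learning with Hawkes-structured networks for market making.
arXiv:2610.16524.

\bibitem{ak}
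A.~Alfonsi and A.~Kebaier. 2024.
Approximation of stochastic Volterra equations with kernels of completely monotone type.
\emph{Mathematics of Computation} 93, 643--677.

\bibitem{as}
M.~Avellaneda and S.~Stoikov. 2008.
High-frequency trading in a limit order book.
\emph{Quantitative Finance} 8, 217--224.

\bibitem{bmy}
T.~R. Bielecki, T.~Mastrolia, and H.~Yan. 2026.
Continuous-time reinforcement learning for controlled Hawkes jump-diffusions.
arXiv:2608.19151.

\bibitem{dvj}
D.~J. Daley and D.~Vere-Jones. 2003.
\emph{An Introduction to the Theory of Point Processes, Volume~I} (2nd ed.).
Springer.

\bibitem{er}
O.~El Euch and M.~Rosenbaum. 2018.
Perfect hedging in rough Heston models.
\emph{Annals of Applied Probability} 28, 3813--3856. arXiv:1703.05049.

\bibitem{hardiman}
S.~J. Hardiman, N.~Bercot, and J.-P. Bouchaud. 2013.
Critical reflexivity in financial markets: a Hawkes process analysis.
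\emph{European Physical Journal B} 86, 442.

\bibitem{ho}
A.~G. Hawkes and D.~Oakes. 1974.
A cluster process representation of a self-exciting process.
\emph{Journal of Applied Probability} 11, 493--503.

\bibitem{kt}
M.~Khabou and M.~Talbi. 2025.
Markov approximation for controlled Hawkes jump-diffusions with general kernels.
arXiv:2507.11294.

\bibitem{leblanc}
T.~Leblanc. 2024.
Exponential moments for Hawkes processes under minimal assumptions.
\emph{Electronic Communications in Probability} 29. arXiv:2505.15253.

\bibitem{lindvall}
T.~Lindvall. 1992.
\emph{Lectures on the Coupling Method}.
Wiley.

\bibitem{mt}
Martin and Tse. 2026.
Work on Markovian approximation in Hawkes-driven market making, Appendix~A, as cited in \cite{apz}.

\bibitem{dispatch}
\emph{Optimal dispatching of linear Hawkes processes}. 2026.
Preprint, arXiv:2612.09778.

\bibitem{cox}
\emph{When is a Hawkes process a Cox process?} 2026.
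Preprint, arXiv:2612.26908.

\end{thebibliography}

\end{document}
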